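# THE EXACT CONVERGENCE BOUNDARY OF AVERAGED NEWTON DIRECTIONS IN STRONGLY CONVEX FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Newton methods such as FN-NOW keep messages at model size by averaging the clients' own Newton directions. FN-NOW's guarantee requires nearly identical Hessians and a starting point near the solution. We determine how far these requirements can be relaxed when the server sees only the average. Suppose the client Hessians are Lipschitz, have spectra in $[\upsilon,L]$ with $\upsilon>0$, and lie within $\Gamma$ of their mean. For exact Newton directions, the answer depends on the sign of

$$\min_{0\le x\le\Gamma}\ \big(2x^2-(\upsilon+L)x+\upsilon L\big).$$

If it is positive, damped averaging converges linearly from every starting point, up to an error proportional to the clients' gradient disagreement at the optimum. If it is negative, every randomized server needs $e^{\Omega(D)}$ rounds in dimension $D$ in the worst case, even with two clients that share a minimizer. With no bound on $\Gamma$, the transition occurs at $L/\upsilon=3+2\sqrt2$. For quadratic clients with a common minimizer, we also show that the sharp threshold for the Nyström error, over arbitrary column choices, is eight times the ridge parameter.

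## 1 INTRODUCTION

Communication is a principal cost of federated learning, and curvature information can reduce the number of rounds. A Hessian is too large to transmit, so an attractive design lets each client precondition its own gradient and send the result. The server then averages one vector per client, as in a first-order method.

FN-NOW (Anonymous) follows this design, with Nyström approximations of the local Hessians. Its linear convergence theorem imposes three restrictions. Write $\kappa=L/\upsilon$, let $\lambda$ be the ridge parameter, and let $M$ be the Lipschitz constant of the Hessian. The Hessian dissimilarity must be below $\upsilon/\kappa$, the Nyström error below $\lambda/\kappa$, and the initial error below $\upsilon/M$. A better proof might remove these restrictions, and so might a server with momentum, memory or randomization. *Which of them are forced by the averaged direction itself?*

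We find the exact boundary in $(\upsilon,L,\Gamma)$. Set $\kappa_*=3+2\sqrt2$ and, for $\kappa>\kappa_*$,

$$\Gamma_*=\tfrac14\Big(\upsilon+L-\sqrt{L^2-6\upsilon L+\upsilon^2}\Big).\tag{1}$$

As $\kappa$ grows, $\Gamma_*$ decreases from $(1+1/\sqrt2)\upsilon$ to $\upsilon$. Our contributions, all for strongly convex clients, are as follows.

- **Global convergence up to the boundary.** If $\kappa<\kappa_*$ or $\Gamma<\Gamma_*$, damped averaging of exact Newton directions converges linearly from any point, up to a heterogeneity floor. With a common minimizer there is no floor, and convergence persists on the boundary.
- **An exponential lower bound beyond it.** If $\kappa>\kappa_*$ and $\Gamma>\Gamma_*$, every randomized server that sees only the average needs $e^{\Omega(D)}$ rounds. The initial error is a dimension-free multiple of $\upsilon/M$. Averaged gradients solve the same instances in a number of rounds independent of $D$.
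- **The critical exponent.** For $3\le\kappa<\kappa_*$, a common minimizer, and unrestricted $D$, $M$ and $\Gamma$, the deterministic round complexity is $\Theta((\kappa_*-\kappa)^{-1}\log(R/\varepsilon))$. Here $R$ and $\varepsilon\le R/4$ are the initial and target errors.
- **The Nyström threshold.** For quadratics with a common minimizer, any error bound below $8\lambda$ suffices. Above $8\lambda$, a fixed choice of columns can make the minimizer unidentifiable.

## 2 RELATED WORK

**Federated second-order methods.** DANE (Shamir et al., 2014) and GIANT (Wang et al., 2018) combine local curvature with the global gradient, which takes an extra exchange. Our lower bounds do not apply to them. The closest positive results for local curvature with local gradients are those of FN-NOW and of LocalNewton (Gupta et al., 2021), which treats uniformly sampled data. Liu et al. (2026) study mismatched preconditioners and correct them using additional communication.

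**Bias of local updates.** Charles & Konečný (2021) show that local updates on quadratics optimize a surrogate objective. Wang (2026) finds the exact trade-off between its bias and conditioning, and extends the bias bound to proximal updates on nonquadratic clients. In both works the bias vanishes when the clients share a minimizer, whereas our obstruction remains. Charles & Rush (2022) show that federated update fields need not be gradient fields.

**Techniques.** The constants $3+2\sqrt2$ and $8$ are classical in eigenvalue bounds for $AB+BA$ with $A,B$ positive (Strang, 1962). Our contribution is the curve (1) and the proof that these values limit every server. Building a potential from quadratic sector inequalities follows the approach of Lessard et al. (2016). We also use resisting oracles (Nemirovski & Yudin, 1983), random rotations (Carmon et al., 2020), the cyclic shift that defeats Krylov methods (Nachtigal et al., 1992), and the standard logarithmic cutoff of geometric analysis.

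## 3 PRELIMINARIES

**Federated learning.** There are finitely many clients with objectives $F_j:\mathbb R^D\to\mathbb R$, including any ridge term. We write $\mathbb E_j$ for their weighted average. The goal is the minimizer $w^*$ of $F=\mathbb E_jF_j$. Norms are Euclidean or spectral. Gradient disagreement is measured by

$$\zeta^2=\mathbb E_j\|\nabla F_j(w^*)\|^2 .$$

The analysis of FN-NOW uses $\|\nabla F_j-\nabla F\|\le\epsilon_B\|\nabla F\|$ (its equation 23), which forces $\zeta=0$.

**Nyström directions.** In FN-NOW, $F_j=f_j+\frac\lambda2\|w\|^2$. Client $j$ selects columns $J$ of $G_j=\nabla^2f_j(w)$, forms $\hat G_j=(G_j)_{:,J}\,((G_j)_{J,J})^\dagger\,(G_j)_{J,:}$, and sends $(\hat G_j+\lambda I)^{-1}\nabla F_j(w)$. As in that paper's analysis, we use full batches and omit the singular value stabilization. For convex $f_j$, the Schur complement formula gives $0\preceq\hat G_j\preceq G_j$. With zero Nyström error, the message is the exact Newton direction.

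## 4 METHODOLOGY

### 4.1 Problem Formulation

In each round the server broadcasts any $w\in\mathbb R^D$ and receives only

$$v(w)=\mathbb E_j\big[\nabla^2F_j(w)^{-1}\nabla F_j(w)\big].\tag{2}$$

It knows the class parameters and a point $w^0$ with $\|w^0-w^*\|\le R$. Its computation and memory are unlimited, and after $T$ rounds it outputs any $\hat w$. The FN-NOW server is the special case

$$w^{t+1}=w^t-\eta\,v(w^t).\tag{3}$$

Define

$$s=\upsilon+L,\qquad b=\min\{\Gamma,s/4\},\qquad \beta=s-4b,\qquad \delta=\frac{2b^2-sb+\upsilon L}{\upsilon L}.\tag{4}$$

Thus $\upsilon L\delta$ is the minimum in the abstract. We have $\delta<0$ exactly when $\kappa>\kappa_*$ and $\Gamma>\Gamma_*$.

### 4.2 A Potential for the Averaged Direction

We measure progress by

$$V(w)=4b\,\big(F(w)-F(w^*)\big)+\beta\,\langle w-w^*,\nabla F(w)\rangle.\tag{5}$$

Its gradient is $s\nabla F(w)+\beta\nabla^2F(w)(w-w^*)$. The curvature bounds control the inner product of the first term with $v$, and Hessian similarity controls that of the second. With these weights the two estimates combine into a sum of nonnegative terms whenever $\delta\ge0$.

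### 4.3 Two Clients Whose Directions Cancel

Take $\upsilon=1$, $L=7$ and $\Gamma=3/2$, so that $\delta=-1/14$. The matrices

$$A_\pm=\tfrac12\begin{pmatrix}3&\pm3\\ \pm3&13\end{pmatrix},\qquad B_\pm=\tfrac12\begin{pmatrix}13&\pm3\\ \pm3&3\end{pmatrix}$$

have spectra inside $(1,7)$. Two quadratics with Hessians $A_\pm$ and minimizer $(1,0)$ have gradients $-\frac32(1,\pm1)$ at the origin. If their Hessians are changed to $B_\pm$ near the origin, their Newton directions there become $(0,\mp1)$. These cancel, although the global gradient is nonzero. A slowly varying cutoff makes this change within the curvature bounds, and a random rotation then hides the plane.

## 5 CONVERGENCE ANALYSIS

**Assumption 1 (Curvature).** Each $F_j$ is $C^2$, and $\upsilon I\preceq\nabla^2F_j\preceq LI$ everywhere, with $\upsilon>0$.

**Assumption 2 (Lipschitz Hessians).** Each $\nabla^2F_j$ is $M$-Lipschitz, with $M>0$.

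**Assumption 3 (Similarity).** $\|\nabla^2F_j-\nabla^2F\|\le\Gamma$ everywhere. We allow $\Gamma=\infty$.

FN-NOW states its curvature bounds for $F$ and transfers them to the clients up to factors $1\pm\epsilon$. We place all assumptions on the clients directly. Dividing every objective by $\sqrt{\upsilon L}$ changes none of $v$, $\delta$, $\kappa$, $M/\upsilon$ and $\zeta/\upsilon$, so we may normalize $\upsilon L=1$.

**Lemma 1 (Potential inequality).** *Suppose Assumptions 1 and 3 hold, $\upsilon L=1$ and $\delta\ge0$. Put $e=w-w^*$, $g_j=\nabla F_j(w)-\nabla F_j(w^*)$, $u_j=\nabla^2F_j(w)^{-1}g_j$ and $u=\mathbb E_ju_j$. Then $\alpha:=\mathbb E_j[s\langle g_j,e\rangle-\|g_j\|^2-\|e\|^2]$ is nonnegative, and*

$$\tfrac12\|e\|^2\le V\le2\kappa\|e\|^2,\qquad \langle\nabla V,u\rangle\ge\|u\|^2+\tfrac12\alpha+\tfrac\delta2V .$$

*If $\beta=0$, this remains true when $u_j$ is defined using any symmetric matrix with spectrum in $[\upsilon,L]$ in place of $\nabla^2F_j(w)$.*

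The proof is in Appendix A.1.

### 5.1 Convergence up to the Boundary

**Theorem 1 (Global convergence).** *Under Assumptions 1–3, iteration (3) satisfies the following.*

*(a) Suppose $\delta>0$. Let $R_1=2\sqrt\kappa R+17\kappa\zeta/(\upsilon\delta)$ and $0<\eta\le1/(8(\kappa+MR_1/\upsilon))$. Then*

$$\|w^T-w^*\|\le2\sqrt\kappa\,R\,e^{-\eta\delta T/8}+\frac{17\kappa\zeta}{\upsilon\delta}.\tag{6}$$

*(b) Suppose $\kappa<\kappa_*$ and take $\Gamma=\infty$. Then (6) holds for $0<\eta\le1/(8\kappa)$ without Assumption 2. It also holds if the Hessians in (2) are replaced in each round by arbitrary symmetric matrices with spectra in $[\upsilon,L]$.*

*(c) Suppose $\delta=\zeta=0$. Choose $\eta$ as in (a), with $R_1=2\sqrt\kappa R$. For $0<\varepsilon\le\upsilon/M$, we have $\|w^T-w^*\|\le\varepsilon$ whenever $T>384\kappa^3R^2/(\eta\varepsilon^2)$.*

*(d) If $\zeta=0$ and $\eta=1$, then $\|w^{t+1}-w^*\|\le\frac M{2\upsilon}\|w^t-w^*\|^2$, whatever the sign of $\delta$.*

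The proof is in Appendix B. With $\upsilon=\lambda$, part (b) covers Nyström directions with any number of columns and any sampling rule. Part (d) is the classical Newton estimate applied to each client.

Some floor proportional to $\zeta$ is unavoidable when the Hessians may differ. The equally weighted scalar clients $\frac12h_\pm(w\mp r)^2$ give $v(w)=w$, and exchanging $h_+$ with $h_-$ reverses the sign of $w^*$. We do not claim that the factor $\kappa/\delta$ in the floor is sharp.

### 5.2 Lower Bounds for Every Server

**Theorem 2 (Exponentially many rounds).** *Suppose $\delta<0$. There are $C_0,c_0>0$, depending only on $\kappa$ and $\Gamma/\upsilon$, with the following property. For every $D\ge3$, $R>0$ and randomized $T$-round server, there are two equally weighted $C^\infty$ clients satisfying Assumptions 1–3, with $M=C_0\upsilon/R$, $\zeta=0$ and $\|w^0-w^*\|=R$, for which*

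$$\Pr\big[\|\hat w-w^*\|\ge0.99R\big]\ge1-(T+1)e^{-c_0D}.$$

The proof is in Appendix C. Theorems 1 and 2 give a dichotomy for clients with a common minimizer: **a round bound independent of $D$ exists for all $M$, $R$ and $\varepsilon$ if and only if $\delta\ge0$.**

They also settle the initialization radius up to a constant. Every class with $\kappa\ge7$ and $\Gamma\ge3\upsilon/2$ contains the instances built for $(\upsilon,7\upsilon,3\upsilon/2)$, so there $C_0$ and $c_0$ can be taken absolute. With $\zeta=0$, convergence is quadratic from distance $\upsilon/M$. From distance $C_0\upsilon/M$, every server needs exponentially many rounds.

**Remark 1 (FN-NOW's own sampler).** Build the clients of Appendix C in two dimensions, set $\lambda=\upsilon$, and add coordinates on which $f_j$ does not depend. Each $\nabla^2f_j$ has rank two. FN-NOW samples columns according to the squared entries of $\nabla f_j$, and near the origin exactly the two active entries are nonzero. Two distinct sampled columns therefore reproduce the Hessian. The update there is $w\mapsto(1-\eta)w$, so a point that is not the minimizer attracts FN-NOW for every $\eta\in(0,2)$.

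**Theorem 3 (Slowing down near the boundary).** *Let $1<\kappa<\kappa_*$, $0<q<(\kappa-1)^2/(4\kappa)$, $T\ge1$ and $D\ge5T+1$. For every deterministic $T$-round server there are two equally weighted $C^\infty$ clients satisfying Assumption 1 and, for some finite $M$, Assumption 2, with $\zeta=0$, $\|w^0-w^*\|=R$ and*

$$\|\hat w-w^*\|\ge q^TR/\sqrt2 .$$

The proof is in Appendix D. For $\Gamma=\infty$ we have $(\kappa-1)^2/(4\kappa)=1-2\delta$, and $\delta=\Theta(\kappa_*-\kappa)$ on $3\le\kappa<\kappa_*$. Theorems 1(b) and 3 therefore give the matching round bounds stated in the introduction.

### 5.3 The Admissible Nyström Error

**Theorem 4 (Threshold $8\lambda$).** *Let $F_j(w)=\frac12(w-w^*)^\top(G_j+\lambda I)(w-w^*)$ with $G_j\succeq0$, and let $v$ be the average of the Nyström directions.*

*(a) Suppose $\|G_j-\hat G_j\|\le\rho<8\lambda$ for every client and round. Put $\mu=1-\rho/(8\lambda)$. Then (3) with $\eta=\mu/81$ satisfies $\|w^{t+1}-w^*\|^2\le(1-\mu^2/81)\|w^t-w^*\|^2$.*

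*(b) For every $\rho>8\lambda$ there are two equally weighted clients in $\mathbb R^3$, both always using the first column and both with Nyström error $\rho$, such that the function $v$ is the same for all $w^*$ on a line. No server can then guarantee an error below $R$.*

The proof is in Appendix E. Part (a) needs no bound on $\kappa$ or $\Gamma$. Part (b) uses a fixed column, so it limits analyses that rely only on the size of the Nyström error, as FN-NOW's does. It makes no claim about a particular random sampler.

### 5.4 Theoretical Comparisons

Table 1: Requirements for convergence with a common minimizer.

| Quantity | FN-NOW's analysis | Sufficient here | Obstruction for every server |
|---|---|---|---|
| Dissimilarity | $\Gamma<\upsilon/\kappa$, local | $\kappa\le\kappa_*$ or $\Gamma\le\Gamma_*$, global | Otherwise, $e^{\Omega(D)}$ rounds |
| Initial error | Below $\upsilon/M$ | $\upsilon/M$, any $\kappa$ and $\Gamma$ | $C_0\upsilon/M$, if $\kappa\ge7$ and $\Gamma\ge3\upsilon/2$ |
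| Nyström error | Below $\lambda/\kappa$ | Below $8\lambda$ | Above $8\lambda$, with fixed columns |

Our entries in the first two rows concern exact Newton directions. Those in the last row concern quadratics.

## 6 CONCLUSION

For strongly convex clients with a common minimizer, the sign of $\delta$ decides whether averaged Newton directions permit dimension-free global optimization. On one side a constant step size suffices, and on the other no server avoids exponentially many rounds. The obstruction comes from observing only the average. It does not cover protocols that also reveal gradients, losses or individual messages. The optimal dependence on $\kappa$ and $M$ when $\kappa>\kappa_*$ and $\Gamma\le\Gamma_*$ remains open, as does a randomized version of Theorem 3.

## REFERENCES

Anonymous. FN-NOW: A communication-efficient Newton-type federated learning via low-rank Hessian approximation. Under review.

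Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022.

V. Gupta, A. Ghosh, M. Dereziński, R. Khanna, K. Ramchandran, and M. Mahoney. LocalNewton: Reducing communication bottleneck for distributed learning, 2021.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

J. Liu, F. Shang, H. Liu, J. Liu, W. An, and Y. Liu. Taming preconditioner drift: Unlocking the potential of preconditioned optimizers for federated learning on non-IID data. arXiv:2602.19271, 2026.

N. Nachtigal, S. Reddy, and L. Trefethen. How fast are nonsymmetric matrix iterations? *SIAM Journal on Matrix Analysis and Applications*, 1992.

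A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

W. G. Strang. Eigenvalues of Jordan products. *American Mathematical Monthly*, 1962.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

S. Wang, F. Roosta, P. Xu, and M. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. *NeurIPS*, 2018.

## A AUXILIARY LEMMAS

Appendices A–D use the normalization $\upsilon L=1$. Then $sL=1+\kappa$, $1\le s\upsilon\le2$ and $\upsilon^2=1/\kappa$.

### A.1 Proof of Lemma 1

Let $H_j=\nabla^2F_j(w)$, $H=\mathbb E_jH_j$ and $g=\mathbb E_jg_j=\nabla F(w)$. Define

$$\tau^2=\mathbb E_j\|g_j-g\|^2,\qquad\sigma^2=\mathbb E_j\|u_j-u\|^2 .$$

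Convexity gives $V\le s\langle g,e\rangle\le2\kappa\|e\|^2$. Strong convexity gives $V\ge(2b+\beta)\upsilon\|e\|^2\ge\frac12\|e\|^2$.

Every symmetric $A$ with spectrum in $[\upsilon,L]$ satisfies

$$sA\succeq A^2+I.\tag{7}$$

We have $g_j=\bar H_je$, where $\bar H_j=\int_0^1\nabla^2F_j(w^*+\theta e)\,d\theta$. Applying (7) to $\bar H_j$ at $e$ and averaging gives

$$\alpha=s\langle g,e\rangle-\|g\|^2-\tau^2-\|e\|^2\ge0.\tag{8}$$

Applying (7) to $H_j$ at $u_j$, averaging, and using Cauchy–Schwarz gives

$$s\langle g,u\rangle\ge\|g\|^2+\|u\|^2+\tau^2+\sigma^2-s\tau\sigma.\tag{9}$$

If $\beta>0$, then $b=\Gamma$. Assumption 3 and the identity $g-Hu=\mathbb E_j(H_j-H)(u_j-u)$ then give $\tau\le b\|e\|$ and $\|g-Hu\|\le b\sigma$. So, whether or not $\beta$ vanishes,

$$\beta(b\|e\|-\tau)\ge0,\qquad\beta\langle e,Hu\rangle\ge\beta\langle g,e\rangle-\beta b\sigma\|e\|.\tag{10}$$

Now $\langle\nabla V,u\rangle=s\langle g,u\rangle+\beta\langle e,Hu\rangle$. Add (9) and the second inequality of (10), and substitute (8) for $s\langle g,e\rangle$:

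$$\begin{aligned}\langle\nabla V,u\rangle-\|u\|^2&\ge\alpha+2\|g\|^2-4b\langle g,e\rangle+\|e\|^2+2\tau^2+\sigma^2-s\tau\sigma-\beta b\sigma\|e\|\\&=\alpha+2\|g-be\|^2+2(\tau-b\sigma)^2+\delta(\|e\|^2+\sigma^2)\\&\qquad+\beta b(\sigma-\|e\|)^2+\beta\sigma(b\|e\|-\tau).\end{aligned}\tag{11}$$

The equality follows by expansion, using $s=4b+\beta$ and $1=\delta+2b^2+\beta b$. Every term in the last expression is nonnegative.

The second of these relations also gives $2b^2\le1$ and $\delta\le1$. Hence, by (8),

$$V\le\alpha+\|g\|^2+\tau^2+\|e\|^2\le\alpha+2\|g-be\|^2+2(\tau-b\sigma)^2+2(\|e\|^2+\sigma^2).$$

Thus (11) is at least $\alpha/2+\delta V/2$. When $\beta=0$, only the spectrum of $H_j$ was used. ∎

### A.2 Changing a Hessian Inside a Cone

**Lemma 2.** *Let $\Pi$ be a nonzero orthogonal projection, let $S$ be a quadratic form in $\Pi w$ with $\|\nabla^2S\|\le s$, and let $K\ge1$. Put $r(w)=\|\Pi w\|/\sqrt{1+\|w\|^2}$. There is a $C^\infty$ function $\psi$ that equals $S$ where $r\le e^{-2K}$ and vanishes where $r\ge e^{-K}$, such that*

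$$\|\nabla^2\psi(w)-\phi(w)\nabla^2S\|\le Cs/K,\qquad\|\nabla^3\psi(w)\|\le Cse^{2K}$$

*for some $\phi(w)\in[0,1]$. The constant $C$ is absolute.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Set $\phi=\chi(K^{-1}\log r)$, with $\phi=1$ where $r=0$, and let $\psi=\phi S$.

The $k$-th derivative of $\log\|x\|$ has norm at most $(k-1)!\,\|x\|^{-k}$ in every dimension. Indeed, along a unit-speed line it equals $\operatorname{Re}\log(\theta-\theta_0)$ for some complex $\theta_0$, and a symmetric multilinear form attains its norm on the diagonal.

We have $\log r=\log\|\Pi w\|-\log\|(1,w)\|$ and $\|(1,w)\|\ge\|\Pi w\|$. The chain rule therefore gives $\|\nabla^k\phi\|\le CK^{-1}\|\Pi w\|^{-k}$ for $k=1,2,3$. Also $\|\nabla^kS\|\le s\|\Pi w\|^{2-k}$ for $k=0,1,2$.

By the product rule, the two quantities in the lemma are at most $Cs/K$ and $Cs/\|\Pi w\|$. Both vanish where $r<e^{-2K}$, and elsewhere $\|\Pi w\|\ge e^{-2K}$. ∎

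## B PROOF OF THEOREM 1

**Parts (a) and (b).** Put $\xi=\zeta/\upsilon$. In the notation of Lemma 1,

$$\|v-u\|\le\xi,\qquad\|u\|\le\kappa\|e\|,\qquad\|\nabla V\|\le4\kappa\|e\|.$$

On the ball of radius $2R_1$ about $w^*$, the gradient of $V$ is Lipschitz with constant

$$(s+\beta)L+2\beta MR_1\le4(\kappa+MR_1/\upsilon).$$

If $\|e\|\le R_1$, the step has length at most $\eta(\kappa R_1+\xi)\le R_1$ and stays in this ball. The descent lemma and Lemma 1 then give

$$V(w-\eta v)\le V-\frac\eta2\big(\|u\|^2+\alpha+\delta V\big)+4\eta\kappa\|e\|\xi+\frac\eta2\xi^2.\tag{12}$$

Since $4\kappa\|e\|\xi\le\delta V/4+32\kappa^2\xi^2/\delta$, we obtain

$$V(w-\eta v)\le(1-\eta\delta/4)V+33\eta\kappa^2\xi^2/\delta .$$

By induction, $V(w^t)\le2\kappa R^2(1-\eta\delta/4)^t+132\kappa^2\xi^2/\delta^2$. Together with $\|e\|^2\le2V$, this keeps every iterate within $R_1$ of $w^*$ and proves (6).

In part (b), $\delta>0$ and $\beta=0$. The Lipschitz constant is then at most $4\kappa$, and the last sentence of Lemma 1 applies.

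**Part (c).** Here $\xi=0$, so (12) shows that $V$ is nonincreasing and that the iterates stay within $R_1$ of $w^*$. We bound $\alpha$ from below for $e\ne0$.

Let $h_j(\theta)=\nabla^2F_j(w^*+\theta e)e$, whose mean over $[0,1]$ is $g_j$. Integrating (7) gives

$$\alpha\ge\mathbb E_j\int_0^1\|h_j(\theta)-g_j\|^2\,d\theta .$$

The function $h_j$ is $M\|e\|^2$-Lipschitz. The number $d_j=\|h_j(1)-g_j\|$ satisfies $\upsilon\|e-u_j\|\le d_j\le M\|e\|^2/2$. The integral is therefore at least $d_j^3/(3M\|e\|^2)$, and Jensen's inequality yields

$$\alpha\ge\frac{\upsilon^3\|e-u\|^3}{3M\|e\|^2}.$$

Put $\varepsilon'=\varepsilon/(2\sqrt\kappa)\le\upsilon/M$. At least one of $\|u\|$ and $\|e-u\|$ is at least $\|e\|/2$. Hence $\|e\|\ge\varepsilon'$ implies $\|u\|^2+\alpha\ge\varepsilon'^2/(24\kappa)$, and the step lowers $V$ by at least $\eta\varepsilon'^2/(48\kappa)$.

Since $V(w^0)\le2\kappa R^2$, the assumption on $T$ forces $\|w^t-w^*\|<\varepsilon'$ for some $t<T$. Then $\|w^T-w^*\|^2\le2V(w^t)\le\varepsilon^2$.

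**Part (d).** We have $e-v=\mathbb E_jH_j^{-1}(H_j-\bar H_j)e$ and $\|H_j-\bar H_j\|\le M\|e\|/2$. ∎

## C PROOF OF THEOREM 2

Translation and the scaling $F_j\mapsto R^2F_j(\cdot/R)$ reduce the claim to $w^0=0$ and $R=1$.

**The clients.** Write $w=(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{D-2}$, let $\Pi$ project onto $(x,y)$, and set $a=s-b$. Define

$$Q_\pm=\frac b2(x-1)^2\pm b(x-1)y+\frac a2y^2+\frac s4\|z\|^2,\qquad S=\frac{a-b}2(x^2-y^2).$$

Let $F_\pm=Q_\pm+\psi$, with $\psi$ from Lemma 2. The $(x,y)$ blocks of the Hessians of $Q_\pm$ and $Q_\pm+S$ are

$$\begin{pmatrix}b&\pm b\\\pm b&a\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}a&\pm b\\\pm b&b\end{pmatrix}.$$

Each has trace $s$ and determinant $sb-2b^2=1-\delta>1$. Their eigenvalues therefore lie strictly between $\upsilon$ and $L$, as does $s/2$.

By Lemma 2, $\nabla^2F_\pm$ is within $Cs/K$ of a convex combination of these two Hessians. So Assumption 1 holds for a large $K\ge1$ depending only on $s$ and $b$. Assumption 2 holds with $M=Cse^{2K}$, which determines $C_0$. Assumption 3 holds because $F_\pm-F=\pm b(x-1)y$ and $b\le\Gamma$.

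At $w^*=(1,0,0)$ we have $r=1/\sqrt2>e^{-K}$. Thus $\psi$ vanishes near $w^*$, which minimizes both clients.

**The aggregate.** Put $\theta=e^{-2K}$. On the open set $\{r<\theta\}$ we have $F_\pm=Q_\pm+S$, a quadratic with minimizer $(0,\pm1,0)$. Its Newton direction is $w-(0,\pm1,0)$. Consequently

$$v(w)=w\qquad\text{whenever }\|\Pi w\|\le\theta\|w\|.\tag{13}$$

Every such $w$ also satisfies $\|w-w^*\|^2\ge\|w\|^2-2\theta\|w\|+1\ge1-\theta^2>0.99^2$.

**Hiding the plane.** Replace $F_\pm(w)$ by $F_\pm(U^\top w)$ for a Haar-random orthogonal $U$. Fix the server's random seed, and consider its run against the oracle $w\mapsto w$. The $T$ queries and the output of this run do not depend on $U$.

For fixed $w\ne0$, the ratio $\|\Pi U^\top w\|^2/\|w\|^2$ has the $\mathrm{Beta}(1,(D-2)/2)$ law. It exceeds $\theta^2$ with probability

$$(1-\theta^2)^{(D-2)/2}\le e^{-\theta^2D/6}.$$

So, except with probability $(T+1)e^{-\theta^2D/6}$, all $T+1$ points satisfy the condition of (13) in rotated coordinates. On this event, induction over the rounds shows that the actual run coincides with the reference run, and its error is at least $0.99$.

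Averaging over the seed and then fixing a suitable $U$ proves the theorem with $c_0=\theta^2/6$. ∎

## D PROOF OF THEOREM 3

Take $w^0=0$. Set $c=2/s$, $a=s-c$ and $h=c\sqrt q$. The hypothesis says $1+q<s^2/4$, so

$$ac-h^2=2-4(1+q)/s^2>1 .$$

Let $N=2T$, and let $O$ be the forward cyclic shift on $\mathbb R^N$. Let $p$ have norm $R$ and be proportional to $(1,q,\dots,q^{N-1})$. Then $(I-qO)p$ is supported on the first coordinate.

**The quadratics.** In orthonormal coordinates $(x,y,z)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^{D-2N}$, to be chosen below, define

$$Q_\pm=\frac c2\|x-p\|^2\pm h\langle x-p,y\rangle+\frac a2\|y\|^2+\frac s4\|z\|^2,$$

$$S_\pm=\frac{a-c}2\big(\|x\|^2-\|y\|^2\big)\pm h\langle x,(O-I)y\rangle .$$

The $(x,y)$ blocks of the Hessians of $Q_\pm$ and $Q_\pm+S_\pm$ are

$$\begin{pmatrix}cI&\pm hI\\\pm hI&aI\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}aI&\pm hO\\\pm hO^\top&cI\end{pmatrix}.$$

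Their eigenvalues $\nu$ solve $\nu(s-\nu)=ac-h^2>1$, so they lie in $(\upsilon,L)$. In particular, $\|\nabla^2S_\pm\|\le s$.

At a point $(x,0,z)$, apply the inverse Hessian of $Q_\pm+S_\pm$ to $\nabla Q_\pm$. Block elimination shows that the two results have opposite $y$ components, and that their average is

$$\Big(\frac{c^2}{ac-h^2}(I-qO)(x-p),\ 0,\ z\Big).\tag{14}$$

**Choosing the axes.** When query $i$ arrives, choose the $i$-th $x$ axis orthogonal to the earlier axes and to the first $i$ queries. After the output is produced, choose the remaining $x$ axes and all $y$ axes orthogonal to every query and to the output. Dimension $2N+T+1=5T+1$ suffices.

Query $i$ then has $y=0$, and its $x$ part is supported on the first $i-1$ coordinates. So (14) involves only the first $i$ of the $x$ axes, and we return it as the answer. The output has $x_k=0$ for $k>T$. Its distance from $w^*=(p,0,0)$ is therefore at least $Rq^T/\sqrt{1+q^{2T}}\ge Rq^T/\sqrt2$.

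**Realizing the answers.** Apply Lemma 2 to $S_\pm$ with $\Pi=I$. The resulting $\psi_\pm$ vanish outside the ball of radius $1/2$. Let $W$ be the set of distinct queries, which does not contain $w^*$. Choose $\ell>0$ below all pairwise distances in $W\cup\{w^*\}$, and set

$$F_\pm(w)=Q_\pm(w)+\sum_{w'\in W}\ell^2\,\psi_\pm\big((w-w')/\ell\big).$$

The summands have disjoint supports that avoid $w^*$. For large $K$, Assumption 1 holds as in Appendix C, and the third derivatives are bounded. Both clients are minimized at $w^*$. At each query their gradients are those of $Q_\pm$ and their Hessians are those of $Q_\pm+S_\pm$, so their averaged Newton direction is (14). ∎

## E PROOF OF THEOREM 4

With $e=w-w^*$ and $E_j=G_j-\hat G_j\succeq0$,

$$v=Be,\qquad B=I+\mathbb E_j(\hat G_j+\lambda I)^{-1}E_j .$$

**Part (a).** Suppose $0\preceq X,Y\preceq I$, and put $x=Xe$ and $y=Ye$. Then $\|x\|^2\le\langle x,e\rangle$ and $\|y\|^2\le\langle y,e\rangle$, so

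$$2\langle x,y\rangle\ge\|x+y\|^2-\langle x+y,e\rangle\ge-\|e\|^2/4 .$$

If $\rho=0$, then $v=e$. Otherwise take $X=\lambda(\hat G_j+\lambda I)^{-1}$ and $Y=E_j/\rho$. In both cases $\langle e,v\rangle\ge\mu\|e\|^2$ and $\|v\|\le9\|e\|$. Expanding $\|e-\eta v\|^2$ proves the claim.

**Part (b).** Set $\theta=(2+8\lambda/\rho)/3<1$. Choose $h>0$ with $\theta(1+h^2)<1$, and put $K=\lambda\theta/(1-\theta(1+h^2))$. Define

$$a_\pm=\Big(\pm h,\tfrac{\sqrt3}2,\pm\tfrac12\Big),\qquad y_\pm=\Big(0,\tfrac12,\pm\tfrac{\sqrt3}2\Big),\qquad G_\pm=Ka_\pm a_\pm^\top+\rho\,y_\pm y_\pm^\top .$$

The first column gives $\hat G_\pm=Ka_\pm a_\pm^\top$, with error $\rho$. Moreover,

$$(\hat G_\pm+\lambda I)^{-1}=\lambda^{-1}(I-\theta a_\pm a_\pm^\top),\qquad\langle a_\pm,y_\pm\rangle=\sqrt3/2 .$$

For $n=(0,1,0)$, averaging over the two signs gives

$$Bn=\Big(1+\frac\rho{2\lambda}\Big(\frac12-\frac{3\theta}4\Big)\Big)n=0 .$$

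Hence $v(w)=B(w-w^*)$ is unchanged when $w^*$ moves along $n$. In particular, the instances with minimizers $w^0\pm Rn$ give identical answers to every query. ∎
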